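# Asymptotically Shortest Prediction Intervals in Linear Regression with Many Predictors and an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yao & Li (2014) asked how the shape of a skewed error distribution can be used to build the shortest prediction interval. We answer this question asymptotically when the errors are independent of the predictors and $p/n\to\kappa\in(0,1)$. The predictors are a linear transform of centred i.i.d. coordinates with four moments. For every error density and all but countably many $\kappa$, the least attainable length is that of the shortest interval for the error plus an independent $N(0,t_*)$ variable, where $t_*$ solves a scalar minimization problem. One interval attains this length without knowing the error distribution or the covariance of the predictors. It has finite sample coverage and needs no smoothness, shape or moment condition on the errors, but it takes exponential time. For normal predictors and errors of finite variance, we give a polynomial-time algorithm that alternates least squares with a modal step. It attains the same length for all log-concave and all self-decomposable error densities.

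*Key words:* adaptive estimation, high-dimensional regression, modal regression, prediction interval, skewed errors

## 1. Introduction

A prediction interval for a skewed response can be shortened by placing it where the density is high. This was a main motivation for the modal linear regression of Yao & Li (2014). Assuming that errors and predictors are independent, they built asymmetric intervals from modal residuals and found them much shorter than intervals based on mean, median or robust regression. They left open how to obtain the shortest interval at a given level.

If the number $p$ of predictors is fixed, all consistent estimators of the slopes lead to the same limiting residual distribution. If $p$ is proportional to the sample size $n$, the error in the slopes does not vanish. The shape of the error distribution must then be used twice, to estimate the slopes and to place the interval, although the residuals no longer resemble the errors. We obtain the following results in this regime, for the predictors described in the abstract.

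(i) We find a length $L_*$ that no valid interval can improve on, even if the error distribution is known. This covers every error density, as well as distributions with atoms of total mass below $\kappa$ and an otherwise absolutely continuous law. At most countably many values of $\kappa$ are excluded.

(ii) A single interval attains $L_*$ for all these distributions. Knowing the error distribution therefore gives no first-order advantage.

(iii) For normal predictors, the slope estimate behind this interval is asymptotically as accurate as the best estimator that knows the error distribution.

(iv) For normal predictors and finite error variance, (ii) and (iii) hold for a polynomial-time procedure whenever a certain scalar equation has only one root. Exponential, Gumbel, gamma and lognormal errors are examples.

Result (iii) is a counterpart, for proportional dimension, of the adaptive estimation theorems of Stone (1975) and Bickel (1982). In this regime, Bean *et al.* (2013) found the best convex M-estimator for a known log-concave density, and equation (3) below is theirs; see also Donoho & Montanari (2016) and Advani & Ganguli (2016). Bellec & Koriyama (2025) adapt to the best member of a given family of convex losses. Compton & Schramm (2026) study rates and algorithms for adaptive regression. Steinberger & Leeb (2016) prove the validity of leave-one-out intervals, and Clarté & Zdeborová (2024) compute conformal intervals by message passing.

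The closest result is that of Barbier *et al.* (2019); see also Reeves & Pfister (2019). Barbier *et al.* determine Bayes errors when the prior and the error distribution are known and the predictors are isotropic. For additive errors they require a normal component and more than two moments. Their theorem is the one deep result that we import. What is new here, as far as we know, is the lower bound without these restrictions on the errors, and its attainment with no knowledge of the error distribution, the covariance or the size of the slopes.

Section 2 gives the optimal length, the two procedures and their asymptotic properties. Section 3 treats particular error distributions, and Section 4 discusses what remains open. Conditions and proofs are collected in the Appendix.

## 2. Shortest prediction intervals

### 2.1. The model and the optimal length

We observe $n$ independent copies $(x_i,y_i)$ of

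$$Y=x^T\beta+e,\tag{1}$$

where $\beta\in\mathbb R^p$ is unrestricted and $e$ is independent of $x$. The distribution $F$ of $e$ is unknown and does not change with $n$. It absorbs the intercept, so it does not matter whether the intercept is defined through the mode or the mean. A further independent copy $(x,Y)$ is to be predicted at level $1-\alpha\in(0,1)$. Write $\Sigma=\operatorname{Cov}(x)$ and $\|v\|_\Sigma^2=v^T\Sigma v$.

For a distribution $G$ and $t>0$, let $G_t=G*N(0,t)$. Let $\mathcal I$ denote Fisher information for location, and put

$$J_G(t)=t\,\mathcal I(G_t),\qquad \Phi_{G,\kappa}(t)=\int_1^t\Big\{\frac{J_G(u)}{\kappa}-1\Big\}\frac{du}{u}.\tag{2}$$

Both are finite for every $G$, since $0<J_G\le1$. Define $t_*$ as the global minimizer of $\Phi_{F,\kappa}$. It is one of the roots of

$$J_F(t)=\kappa.\tag{3}$$

Let $Q_t(\ell)=\sup_cF_t([c,c+\ell])$, and let $L(t)$ solve $Q_t\{L(t)\}=1-\alpha$. Thus $L(t)$ is the length of the shortest interval with $F_t$-probability $1-\alpha$. The optimal length will be

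$$L_*=L(t_*).$$

We use three conditions, stated in full in the Appendix. Condition (A1) describes the predictors and requires $p/n\to\kappa$. Condition (A2) requires the absolutely continuous part of $F$ to have mass above $1-\kappa$. Condition (A3) requires $t_*$ to be unique, which fails for at most countably many $\kappa$.

In the first theorem, intervals and estimators may be randomized and may depend on $F$ and on the law of $x$.

**Theorem 2.1.** *Under (A1)–(A3), there is a sequence of priors for $\beta$ under which every prediction interval $\hat C$ satisfies*

$$P(Y\in\hat C\mid \text{sample},\,x,\,\text{randomization})\le Q_{t_*}(|\hat C|)+o_p(1).\tag{4}$$

*Consequently, if $\inf_\beta P_\beta(Y\in\hat C)\ge1-\alpha-o(1)$, then*

*(i) $\liminf_n\sup_\beta P_\beta(|\hat C|>\ell)\ge1-\alpha-Q_{t_*}(\ell)>0$ for every $\ell<L_*$;*

*(ii) $\liminf_n\sup_\beta E_\beta|\hat C|\ge L_*$ if $F$ is unimodal.*

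*Moreover, every estimator $\hat b$ satisfies $\sup_\beta P_\beta(\|\hat b-\beta\|_\Sigma^2>t)\to1$ for every $t<t_*$.*

### 2.2. Choosing an interval from a list of slopes

Both procedures compute candidate slopes and let held-out observations choose among them. Selection by width is also used by Yang & Kuchibhotla (2025).

Suppose we have at most $n$ lists. List $k$ has at most $N_k$ candidates and is computed without the last $m_k$ observations. Put

$$s_k=\frac1n+\Big\{\frac{2\log(2n^2N_k)}{m_k}\Big\}^{1/2}.$$

For each $b$ in list $k$, find the shortest closed interval that contains at least $(1-\alpha+s_k)m_k$ of the held-out residuals $y_i-x_i^Tb$. Let $\hat I$ be the shortest of all these intervals and $\hat b$ its candidate, with ties broken in a fixed order. Report

$$\hat C=x^T\hat b+\hat I.\tag{5}$$

If no interval qualifies, report $\mathbb R$. For fixed $b$, let $P^b$ be the law of $Y-x^Tb$.

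**Theorem 2.2.** *For any i.i.d. observations, whether or not (1) holds, $P(Y\in\hat C)\ge1-\alpha$. With probability at least $1-1/n$, both of the following hold:*

*(i) the coverage of $\hat C$, given the sample and any randomization, is at least $1-\alpha$;*

*(ii) $|\hat C|\le|I|$ for every $k$, every $b$ in list $k$ and every closed interval $I$ with $P^b(I)\ge1-\alpha+2s_k$.*

### 2.3. An interval that attains the optimal length

Enumerate the countable family $\mathcal G$ of finite normal mixtures with rational weights, rational means and a common rational variance. For $g\in\mathcal G$ and an index set $B$ whose predictors span $\mathbb R^p$, the estimator of Pitman (1939) is

$$b(g,B)=\frac{\int b\prod_{i\in B}g(y_i-x_i^Tb)\,db}{\int\prod_{i\in B}g(y_i-x_i^Tb)\,db}.\tag{6}$$

For each integer $2\le k\le\log n$, form list $k$ as follows.

**Step 1.** Hold out the last $m_k=\lceil n/k\rceil$ observations. Add independent $N(0,1/k)$ variables to the other responses.

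**Step 2.** From these responses, compute (6) for each of the first $n$ members of $\mathcal G$. Use every spanning set $B$ obtained by deleting at most $n/k^4$ indices from some $\{1,\ldots,j\}$ with $j\le n-m_k$.

We may take $N_k=n^2\exp\{nH_2(k^{-4})\}$, where $H_2$ is the binary entropy. We call the resulting interval (5) the *exhaustive interval*.

**Theorem 2.3.** *Under (A1)–(A3), the exhaustive interval satisfies $|\hat C|\to L_*$ in probability. If the predictors are normal, then also $\|\hat b-\beta\|^2_\Sigma\to t_*$ in probability. Both limits are uniform in $\beta$ and $\Sigma$.*

The construction rests on a simple fact. After slight smoothing, any error distribution is a member of $\mathcal G$ with a small fraction of contamination. There are few enough ways of deleting that fraction for a small held-out sample to compare them all.

### 2.4. A modal iteration

We now give a fast procedure, which uses a single list. Hold out $m=\lceil n^{2/3}\rceil$ observations, and let $X$ and $y$ contain the other $n'=n-m$. Let $\phi_h$ be the $N(0,h^2)$ density. Starting from $a^{(0)}=0\in\mathbb R^{n'}$, alternate two steps.

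**Least squares step.** Compute

$$b^{(k)}=(X^TX)^{-1}X^T(y-a^{(k)}),\qquad r=a^{(k)}+\frac{n'}{n'-p}\big(y-a^{(k)}-Xb^{(k)}\big).$$

**Modal step.** With $\hat f(u)=n'^{-1}\sum_i\phi_h(u-r_i)$ and $\hat\psi=\hat f'/(\hat f+h)$, compute

$$a_i^{(k+1)}=r_i+\frac{\hat\psi(r_i)}{\hat D},\qquad \hat D=-\frac1{n'}\sum_i\hat\psi'(r_i).\tag{7}$$

Stop if $\hat D=0$. With $K=\lceil\log n\rceil$, the list consists of the $b^{(k)}$ for $k\le K$ and $h\in\{1,1/2,\ldots,1/K\}$. We call the resulting interval (5) the *iterative interval*. It needs $O(np^2+n^2\log^2n)$ arithmetic operations and kernel evaluations.

Two remarks explain the algorithm.

(i) Apart from the term $h$ in its denominator, $h^2\hat\psi(r_i)$ is the displacement produced by one modal EM step of Yao & Li (2014), applied to the residuals and started at $r_i$. The step length in (7) makes the average derivative of the update zero.

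(ii) The zero-derivative rule comes from orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan *et al.*, 2019). Kamilov *et al.* (2014) and Zhong *et al.* (2022) learn the nonlinearity during such iterations in other models. Here the iteration acts on the errors and uses only the hat matrix, so it needs no information on $\Sigma$ or $\beta$.

**Theorem 2.4.** *Assume (A1) with normal predictors, (A2) and $Ee^2<\infty$. Let $\bar t$ be the largest root of (3). Then, uniformly in $\beta$ and $\Sigma$, the iterative interval satisfies*

$$|\hat C|\le L(\bar t)+o_p(1),\qquad\|\hat b-\beta\|_\Sigma^2\le\bar t+o_p(1).$$

*If (3) has only one root, then (A3) holds, and $|\hat C|\to L_*$ and $\|\hat b-\beta\|^2_\Sigma\to t_*$ in probability.*

## 3. Examples and comparison

A distribution is *self-decomposable* if, for every $c\in(0,1)$, $e$ has the same law as $ce+R_c$ for some independent $R_c$. Non-degenerate distributions of this kind have densities. They include the gamma, lognormal, Pareto and Student distributions (Sato, 1999).

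**Theorem 3.1.** *(i) If $F$ has a log-concave or self-decomposable density, then (3) has exactly one root for every $\kappa\in(0,1)$.*

*(ii) If $F$ satisfies (A2), has variance $\sigma^2<\infty$ and is not normal, then $\bar t<\kappa\sigma^2/(1-\kappa)$.*

The bound in (ii) is the limiting squared error of the least squares slopes, and $L$ is strictly increasing. Under the conditions of theorem 2.4, the iterative interval is therefore asymptotically strictly shorter than the best interval built from least squares slopes, for every non-normal $F$. Note also that, for unimodal $F$, the interval defining $L_*$ surrounds the mode of $F_{t_*}$, which need not be the mode of $F$.

The global minimization that defines $t_*$ matters even for unimodal errors.

*Example 1.* Let $G=\frac12\delta_0+\frac12N(0,1)$, and let $f_1,f_2$ be the $N(0,t)$ and $N(0,1+t)$ densities. Direct calculation gives

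$$J_G(t)=\frac12+\frac{t}{2(1+t)}-\frac1{2t(1+t)^2}\int u^2\frac{f_1f_2}{f_1+f_2}\,du.$$

As $t\to0$, the subtracted term is $O(t^{1/4})$, because $f_1f_2/(f_1+f_2)\le(f_1f_2)^{1/2}$. The range $|u|\le\sqrt t$ shows that it is at least $c\sqrt t$. Hence $J_G$ tends to $1/2$ from below, and $J_G(t_1)>J_G(t_2)$ for some $t_1<t_2$.

By lemma 1(i) in the Appendix, this inequality persists for $F=\frac12N(0,s^2)+\frac12N(0,1)$ with small $s$. The minimizers of $\Phi_{F,\kappa}$ increase from $0$ to $\infty$ with $\kappa$ and satisfy (3), so they must skip $t_1$ or $t_2$. Thus $L_*$ has a jump as a function of $\kappa$. Transitions of this type are familiar in compressed sensing (Reeves & Pfister, 2019).

## 4. Summary and discussions

Under (A1)–(A3), unknown slopes affect prediction as an added normal error of variance $t_*$ would, and an unknown error distribution costs nothing further to first order. The limits are uniform in the slopes but are taken for each fixed $F$. We give no rate of convergence and have not studied the procedures numerically.

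When $\bar t>t_*$, we attain $L_*$ only in exponential time, and we do not know whether this is necessary. Other open problems are to extend theorem 2.4 to infinite variance and non-normal predictors, and to let the error distribution depend on $x$, as modal linear regression does.

## Appendix

The conditions are as follows.

(A1) $p/n\to\kappa\in(0,1)$ and $x=Az$, where $A$ is a non-random invertible matrix. The coordinates of $z$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment.

(A2) The absolutely continuous part of $F$ has mass greater than $1-\kappa$.

(A3) $\Phi_{F,\kappa}$ has only one global minimizer on $(0,\infty)$.

We take $A=I$ throughout. In theorem 2.1 this is allowed because $A$ may be treated as known. For every candidate $b$ of either procedure, $A^T(b-\beta)$ depends only on the $z_i$, the $e_i$ and the added noise. This allows the same reduction and gives the stated uniformity.

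Under (A2) we fix a decomposition

$$F=\omega F^\circ+(1-\omega)F^\bullet,\qquad1-\kappa<\omega<1,\tag{8}$$

in which $F^\circ$ has a bounded density with compact support. We write $\operatorname{Ent}$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Four standard facts are used.

(F1) Fisher information is convex and does not increase under convolution. We have $1/\mathcal I(G_{t+s})\ge1/\mathcal I(G_t)+s$. If $G$ has finite variance, then $1/\mathcal I(G_t)\le\operatorname{Var}(G)+t$, with equality only for normal or degenerate $G$, and $\frac d{dt}\operatorname{Ent}(G_t)=\frac12\mathcal I(G_t)$ (Stam, 1959). Also $\operatorname{Ent}(F^\circ_t)\to\operatorname{Ent}(F^\circ)$ as $t\to0$.

(F2) Let $V$ have finite fourth moments, and let $S=\sqrt s\,V+W$ with $W$ an independent standard normal vector. Then $\frac d{ds}I(V;S)=\frac12E\operatorname{tr}\operatorname{Cov}(V\mid S)$ and $\frac d{ds}E\operatorname{tr}\operatorname{Cov}(V\mid S)=-E\|\operatorname{Cov}(V\mid S)\|_F^2$ (Guo *et al.*, 2005; Payaró & Palomar, 2009). In particular, $I(V;S)\le\frac s2\operatorname{tr}\operatorname{Cov}(V)$.

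(F3) For an $N\times q$ matrix with i.i.d. entries as in (A1) and $q/N\to c\in(0,1)$, the extreme singular values divided by $\sqrt N$ converge to $1\pm\sqrt c$ (Bai & Yin, 1993).

(F4) If $\|v_n\|$ is bounded and $\|v_n\|_\infty\to0$, then $E\exp(isx^Tv_n)-\exp(-s^2\|v_n\|^2/2)\to0$. This is Lyapunov's theorem.

For $t>0$, the law $F_t$ has a positive bounded density and is continuous in $t$ in total variation. So $Q_t(\ell)$ is continuous, and strictly increasing in $\ell$. It is strictly decreasing in $t$, because further smoothing averages the function $c\mapsto F_t([c,c+\ell])$, which vanishes at infinity. Hence $L$ is continuous and strictly increasing.

**Lemma 1.** *(i) If $G^k\to G$ weakly and $t_k\to t\in(0,\infty]$, then $J_{G^k}(t_k)\to J_G(t)$, where $J_G(\infty)=1$.*

*(ii) Under (A2), $\Phi_{F,\kappa}$ attains its minimum and (3) has a largest root. The minimizer is unique for all but countably many $\kappa$.*

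*(iii) Assume (A2) and (A3). Let $G^k\to F$ weakly, $\kappa_k\to\kappa$ and $0\le\lambda_k\to0$, and let $t_k$ minimize $\Phi_{G^k,\kappa_k}(t)+\lambda_kt$. Then $\limsup t_k\le t_*$. If also $G^k\ge\omega F^\circ_{\Delta_k}$ as measures for some $\Delta_k>0$, then $t_k\to t_*$.*

*Proof.* (i) The number $J_G(t)$ is the Fisher information of $f=\phi_1*\mu$, where $\mu$ is $G$ rescaled by $t^{-1/2}$. By the Cauchy–Schwarz inequality, $f'^2/f\le(u^2\phi_1)*\mu$. Both sides converge pointwise when $\mu$ converges weakly, and the right side always has integral 1. Generalized dominated convergence gives the claim.

(ii) By (F1) and (8),

$$J_F(t)\le1-\omega+2\omega\{\operatorname{Ent}(F_t^\circ)-\operatorname{Ent}(F^\circ)\},\tag{9}$$

and the right side tends to $1-\omega<\kappa$ as $t\to0$. Also $J_F(\infty)=1>\kappa$. Hence $\Phi_{F,\kappa}$ tends to infinity at both ends, and the roots of (3) form a non-empty compact set.

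The minimum value is concave in $1/\kappa$. Each minimizer $t$ gives the supergradient $\int_1^t\mathcal I(F_u)\,du$, which is strictly increasing in $t$. So the minimizers increase with $\kappa$, and the minimizer is unique wherever this concave function is differentiable.

(iii) Stationarity gives $J_{G^k}(t_k)=\kappa_k(1-\lambda_kt_k)$. By (i), no subsequence of $t_k$ tends to infinity. Also by (i), the objectives converge locally uniformly, so every positive limit point is $t_*$. Under the last condition, (9) holds for $G^k$, which excludes the limit point 0. □

The concavity argument also applies to $\Phi_{G,\kappa}(t)+\lambda t$ when $G$ has a normal convolution factor. If one of $\kappa$ and $\lambda$ is fixed, the minimizer is unique for all but countably many values of the other.

Let $\pi_\lambda=N\{0,(p\lambda)^{-1}I\}$. Consider data $\mathcal D=(X,X\beta+v,w)$, where $(X,v,w)$ is independent of $\beta\sim\pi_\lambda$. Put $\delta=\beta-E(\beta\mid\mathcal D)$ and $M_{\mathcal D}(\lambda)=E\|\delta\|^2$. Jensen's inequality gives

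$$E\|\delta\|_\infty^4\le E\sum_j\delta_j^4\le48/(p\lambda^2).\tag{10}$$

Let $S$ be $\beta$ plus an independent vector with law $\pi_\mu$. Then $\beta-E(\beta\mid S)$ has law $\pi_{\lambda+\mu}$ and is independent of $S$. Subtracting $XE(\beta\mid S)$ from the responses shows that observing $S$ amounts to replacing $\lambda$ by $\lambda+\mu$. Applying (F2) conditionally on $\mathcal D$, we obtain

$$I(\beta;S)-I(\mathcal D;S)=\frac p2\int_\lambda^{\lambda+\mu}M_{\mathcal D}(u)\,du,\qquad M_{\mathcal D}'(\lambda)=-pE\|\operatorname{Cov}(\beta\mid\mathcal D)\|_F^2.\tag{11}$$

**Lemma 2.** *Assume (A1). Let the error law $G$ be the convolution of a compactly supported law with a non-degenerate normal law. Let $\beta\sim\pi_\lambda$ with $\lambda>0$, and suppose that $\Phi_{G,\kappa}(t)+\lambda t$ has a unique minimizer $t_\lambda$. Then $\|\beta-E(\beta\mid X,y)\|^2\to t_\lambda$ in probability.*

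*Proof.* We use theorems 1 and 2 of Barbier *et al.* (2019). For a normal prior and additive errors of the present form, they state that

$$\frac1p\operatorname{Ent}(y\mid X)\to\min_{0<t\le1/\lambda}\Big\{\frac{\operatorname{Ent}(G_t)}\kappa+\frac{\lambda t-1-\log(\lambda t)}2\Big\},\tag{12}$$

and that, if the minimizer $t_\lambda$ is unique, a posterior draw $\beta'$ satisfies $|\beta^T\beta'|\to q:=1/\lambda-t_\lambda$ in probability.

The objective in (12) increases for $t\ge1/\lambda$. By (F1), it equals $\frac12\{\Phi_{G,\kappa}(t)+\lambda t-\log\lambda\}$ plus a constant. Put $\Psi(\lambda)=\min_t\{\Phi_{G,\kappa}(t)+\lambda t\}$ and $\mathcal D=(X,y)$. The information $I(\mathcal D;S)$ is the difference between the entropies in (12) at $\lambda$ and at $\lambda+\mu$. So (11) gives

$$\int_\lambda^{\lambda+\mu}M_{\mathcal D}(u)\,du\to\Psi(\lambda+\mu)-\Psi(\lambda)\qquad\text{for all }\lambda,\mu>0.$$

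Since $M_{\mathcal D}$ is monotone and $\Psi'(\lambda)=t_\lambda$, we have $M_{\mathcal D}(\lambda)\to t_\lambda$. Equivalently, $E\beta^T\beta'\to q$.

The fourth moments of $\beta^T\beta'$ are bounded, so the two limits together give $\beta^T\beta'\to q$ in $L^2$. Write $\bar\beta=E(\beta\mid\mathcal D)$. Taking conditional expectations gives $\beta^T\bar\beta\to q$ and $\|\bar\beta\|^2\to q$. As $\|\beta\|^2\to1/\lambda$, the claim follows. □

*Proof of theorem 2.1:* We compare the data with a truncated and smoothed version, to which lemma 2 applies.

Fix $\lambda,\Delta>0$, and take $R$ so large that $[-R,R]$ contains the support of $F^\circ$. Put $\tilde e_i=e_i1(|e_i|\le R)$ and $\tilde y=X\beta+\tilde e$. Let $W$ be an independent standard normal vector, and define

$$y^-=\tilde y+\sqrt\Delta\,W,\qquad\mathcal D^-=(X,y^-),\qquad\mathcal D^+=(X,\tilde y,W,e-\tilde e).$$

The sample and $\mathcal D^-$ are both functions of $\mathcal D^+$. The errors in $y^-$ have a law $G$ of the form required in lemma 2, and $G\ge\omega F_\Delta^\circ$.

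*Step 1: the two experiments carry nearly the same information.* Take $\beta\sim\pi_\lambda$ and $\mu=\lambda$. All informations are conditional on $X$. Given the indicators $1(|e_i|>R)$, the vector $e-\tilde e$ is independent of $(S,\tilde y)$. Therefore

$$I(\mathcal D^+;S)-I(\mathcal D^-;S)\le nH_2\{P(|e|>R)\}+I(S;W\mid y^-).\tag{13}$$

Each $\tilde e_i$ may be regarded as a draw from $F^\circ$ with probability $\omega$. Let $T$ be the set of the remaining indices, so that $|T|/p\to(1-\omega)/\kappa<1$. By (F3), with probability tending to one, $\|X\|\le C\sqrt n$ and the submatrix $X_T$ has a right inverse $X_T^+$ of norm at most $C/\sqrt n$. Call this event $\mathcal E$. The constants do not depend on $R$ or $\Delta$.

Conditioning on the indicator of $\mathcal E$ changes the last term of (13) by at most $\log2$. The complement of $\mathcal E$ contributes at most $P(\mathcal E^c)I(S;\beta)=o(n)$. On $\mathcal E$, the term is at most $I(W;y^-\mid S,T,\tilde e_T)$, because $W$ is independent of $(S,T,\tilde e_T)$.

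Put $d=\sqrt\Delta\,X_T^+W_T$ and $\xi=\sqrt\Delta\,W-Xd$. Then

$$y^-=X(\beta+d)+(\tilde e+\xi),\qquad\xi_T=0.$$

Given $X$ and $T$, we have $E\|d\|^2\le C\Delta$, and each $\xi_i$ is centred normal with variance at most $C\Delta$. Under the conditioning, $\beta$ and the $\tilde e_i$ with $i\notin T$ are independent, and they act as additive noise on $d$ and the $\xi_i$. Hence

$$\begin{aligned}I(W;y^-\mid S,T,\tilde e_T)&\le I(d;\beta+d\mid S,T)+E\sum_{i\notin T}I(\xi_i;\tilde e_i+\xi_i)\\&\le Cp\lambda\Delta+n\{\operatorname{Ent}(F^\circ_{C\Delta})-\operatorname{Ent}(F^\circ)\},\end{aligned}$$

where the summands are computed for fixed $X$ and $T$. By (11), $\limsup_n\int_\lambda^{2\lambda}(M_{\mathcal D^-}-M_{\mathcal D^+})\,du$ therefore tends to 0 as $R\to\infty$ and $\Delta\to0$.

*Step 2: the shape of the posterior.* Draw $u$ uniformly from $[\lambda,2\lambda]$, reveal it, and take $\beta\sim\pi_u$. Let $\delta^\pm=\beta-E(\beta\mid\mathcal D^\pm,u)$. Then

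$$E\|\delta^+-\delta^-\|^2=\frac1\lambda\int_\lambda^{2\lambda}(M_{\mathcal D^-}-M_{\mathcal D^+})\,du,\qquad E\|\operatorname{Cov}(\beta\mid\mathcal D^+,u)\|_F^2\le\frac1{p\lambda^2}.$$

The inequality follows from (11) and $M_{\mathcal D^+}(\lambda)\le1/\lambda$. For almost every $u$, lemma 2 shows that $\|\delta^-\|^2$ converges to the minimizer of $\Phi_{G,\kappa}(t)+ut$.

Choose $\lambda_k\to0$. Then choose $R_k\to\infty$ and $\Delta_k\to0$ such that $\limsup_nE\|\delta^+-\delta^-\|^2\le1/k$. By lemma 1(iii), the minimizers tend to $t_*$, uniformly in $u\in[\lambda_k,2\lambda_k]$. Let $k$ grow sufficiently slowly with $n$, and write $\delta=\delta^+$. With (10), we obtain priors under which

$$\|\delta\|^2\xrightarrow{P}t_*,\qquad\|\delta\|_\infty\xrightarrow{P}0,\qquad E\|\operatorname{Cov}(\delta\mid\mathcal D^+,u)\|_F^2\to0.\tag{14}$$

*Step 3: the predictive distribution.* We use the two-copy argument of Diaconis & Freedman (1984). Let $\delta'$ be a conditionally independent copy of $\delta$. The last quantity in (14) equals $E(\delta^T\delta')^2$, so $\|\delta-\delta'\|^2\to2t_*$.

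Let $\chi$ be the characteristic function of $x^T\delta$ given $(\mathcal D^+,u,x)$. By (F4),

$$E|\chi(s)-e^{-s^2t_*/2}|^2=Ee^{isx^T(\delta-\delta')}-2e^{-s^2t_*/2}\operatorname{Re}Ee^{isx^T\delta}+e^{-s^2t_*}\to0.$$

Thus the conditional law of $Y-x^TE(\beta\mid\mathcal D^+,u)=e+x^T\delta$ converges weakly to $F_{t_*}$, in probability. The limit is continuous, so the convergence is uniform over intervals. Taking conditional expectations gives (4).

For an interval with the stated coverage, (4) gives $1-\alpha\le EQ_{t_*}(|\hat C|)+o(1)$, and (i) follows. If $F$ is unimodal, so is $F_{t_*}$ (Ibragimov, 1956). Then $Q_{t_*}$ is concave, and Jensen's inequality gives (ii).

Finally, let $v$ be a unit vector in the direction of $\hat b-E(\beta\mid\mathcal D^+,u)$. Then $\|\hat b-\beta\|^2\ge\|\delta\|^2-(v^T\delta)^2$, and $E(v^T\delta)^2\to0$ by (14). □

*Proof of theorem 2.2:* The empirical distribution function of $m$ observations deviates from the true one by more than $\eta$ with probability at most $2e^{-2m\eta^2}$ (Massart, 1990). Apply this conditionally on each list and take a union bound. With probability at least $1-1/n$, for all $k$, all $b$ in list $k$ and all intervals $I$, the held-out frequency of $I$ is within $s_k-1/n$ of $P^b(I)$.

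This gives (ii). It also shows that either $\hat C=\mathbb R$ or the conditional coverage is at least $1-\alpha+1/n$, which gives (i). If $\alpha\ge1/n$, the probability of missing $Y$ is at most $(\alpha-1/n)+1/n$. If $\alpha<1/n$, then $\hat C=\mathbb R$. □

**Lemma 3.** *Fix $t>0$. Suppose that, with probability tending to one, a list with $s_k\to0$ contains a candidate $b$ for which $P^b$ is within Lévy distance $o_p(1)$ of $F_{t_n}$, where $t_n\le t+o_p(1)$. Then $|\hat C|\le L(t)+o_p(1)$. For normal predictors, also $\|\hat b-\beta\|^2\le t+o_p(1)$. If (A1)–(A3) hold and $t=t_*$, these bounds are limits in probability for either of our procedures.*

*Proof.* Let $\ell>\ell'>L(t)$, and choose $t'>t$ with $Q_{t'}(\ell')>1-\alpha$. With probability tending to one, $Q_{t_n}(\ell')\ge Q_{t'}(\ell')$, and so some interval of length $\ell$ has $P^b$-probability at least $1-\alpha+2s_k$. Theorem 2.2(ii) gives the first bound.

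For normal predictors, $P^{\hat b}=F_{\|\hat b-\beta\|^2}$. Theorem 2.2(i) then gives $L(\|\hat b-\beta\|^2)\le|\hat C|$, and the second bound follows.

For the last claim, let $\ell<L_*$ and $\theta=P(|\hat C|\le\ell)$, which does not depend on $\beta$. Theorem 2.2(i) and (4) give

$$(1-\alpha)(\theta-1/n)\le Q_{t_*}(\ell)\,\theta+o(1),$$

so $\theta\to0$. The matching bound for $\hat b$ is the last assertion of theorem 2.1. □

The next lemma removes the prior from lemma 2. Averaging an information bound over sample sizes is a device used, for example, by Yang & Barron (1999).

**Lemma 4.** *Assume (A1) and let the errors have density $g\in\mathcal G$. Fix $\kappa<u_0<u_1\le1$, draw $u$ uniformly from $(u_0,u_1)$, and put $\nu=\lfloor un\rfloor$. Write $b_j=b(g,\{1,\ldots,j\})$. For every $\eta>0$ and all sufficiently small $\lambda>0$, there are random vectors $\delta$, independent of the new predictor $x$, such that*

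$$\limsup_nP\{|x^T(\beta-b_\nu-\delta)|>\eta\}\le\eta.$$

*Moreover, in probability, $\|\delta\|_\infty\to0$ and $\|\delta\|^2$ converges to the minimizer of $\Phi_{g,\kappa/u}(t)+\lambda t$.*

*Proof.* Let $X_0$ and $e_0$ contain the first $n_0=\lfloor u_0n\rfloor$ predictors and errors. By (F3) we may work on the event $\operatorname{tr}(X_0^TX_0)^{-1}\le C$.

The errors $b_j-\beta$ do not depend on $\beta$, so we may take $\beta=-(X_0^TX_0)^{-1}X_0^Te_0$. The first $n_0$ responses are then the projection of $e_0$ orthogonal to the columns of $X_0$. A linear change of variables shows that the density of $\beta$, given the first $j$ observations, is proportional to $\prod_{i\le j}g(y_i-x_i^Tb)$ for $j=n_0$. Bayes' rule extends this to $j>n_0$. Hence $b_j$ is the conditional mean of $\beta$.

Let $S=\beta+\zeta$ with an independent $\zeta\sim\pi_\lambda$. Let $\delta_j$ be $\beta$ minus its conditional mean given $S$ and the first $j$ observations. After translation by $S$, this is exactly the Bayes error in lemma 2, with true parameter $-\zeta$. For almost every $u$ that lemma applies, so $\delta=\delta_\nu$ has the two stated limits.

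Condition on all predictors, and let $\sigma_g^2$ be the variance of $g$. The chain rule and (F2) give

$$\sum_{j=n_0}^{n}I(S;y_{j+1}\mid y_1,\ldots,y_j)\le I(S;\beta\mid y_1,\ldots,y_{n_0})\le\tfrac12Cp\lambda\sigma_g^2.$$

Consider the predictive densities $f_1$ and $f_2$ of $y_{\nu+1}$ with and without $S$. Their expected Kullback–Leibler divergence is $O(\lambda)$, uniformly in $n$. So is the expectation of $\mathcal H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Their variances $V_1,V_2$ have expectations at most $\sigma_g^2(1+C)$, and their means differ by $d=x_{\nu+1}^T(\beta-b_\nu-\delta)$.

The Cauchy–Schwarz inequality, applied after centring at the midpoint of the means, gives

$$d^2\le\mathcal H^2\{2(V_1+V_2)+d^2\}.$$

Thus $d^2\le4\mathcal H^2(V_1+V_2)$ when $\mathcal H^2\le1/2$. Markov's inequality completes the proof, since $x_{\nu+1}$ is a new predictor. □

*Proof of theorem 2.3:* We first show that, for any $\Delta,\eta>0$, some $g\in\mathcal G$ satisfies $(1-\eta)g\le F_\Delta$ as measures. For $v<\Delta$, the $N(c',\Delta)$ density is at least

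$$(v/\Delta)^{1/2}\exp\big[-(c-c')^2/\{2(\Delta-v)\}\big]$$

times the $N(c,v)$ density. Take a rational $v$ close to $\Delta$. Divide a long interval into short cells with rational centres, and approximate their $F$-probabilities by rational weights. This gives the required $g$.

Fix $k$ with $1-3/k>\kappa$, and let $g_k$ correspond to $\Delta=1/k$ and $\eta=1/(2k^4)$. Each perturbed error in Step 1 may be regarded as a draw from $g_k$ with probability $1-\eta$, independently of the others and of the predictors. Call these observations clean. They form an i.i.d. sample from (1) with error density $g_k$.

With probability tending to one, at least $(1-2/k)n$ observations are clean and at most $n/k^4$ are not. On this event, for every $j$ from $\lfloor(1-3/k)n\rfloor$ to $(1-2/k)n$, the first $j$ clean observations form a set allowed in Step 2, provided they span $\mathbb R^p$. By (F3), they do so with probability tending to one.

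Apply lemma 4 to the clean observations with $u_0=1-3/k$, $u_1=1-2/k$, tolerance $1/k$ and a sufficiently small $\lambda_k\le1/k$. As $k\to\infty$, we have $g_k\to F$ weakly. By lemma 1(iii), the limiting values of $\|\delta\|^2$ are then at most $t_*+o(1)$, uniformly in $u$. Also

$$\lim_ns_k=\{2kH_2(k^{-4})\}^{1/2}\to0.$$

Now let $k$ grow sufficiently slowly with $n$. With probability tending to one, list $k$ contains a candidate $b$ with

$$x^T(\beta-b)=x^T\delta+o_p(1),\qquad\|\delta\|^2\le t_*+o_p(1),\qquad\|\delta\|_\infty=o_p(1).$$

By (F4), $P^b$ is within Lévy distance $o_p(1)$ of $F_{\|\delta\|^2}$. Lemma 3 completes the proof. □

The next lemma is a form of the state evolution of Rangan *et al.* (2019). We include a proof by the conditioning method of Bolthausen (2014). We say that vectors *converge* to random variables if the joint empirical law of their coordinates converges in probability in the quadratic Wasserstein distance. Put $\rho=\kappa/(1-\kappa)$.

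**Lemma 5.** *Let $H$ be a uniformly distributed projection of rank $p$ in $\mathbb R^n$, with $p/n\to\kappa$, and let $\Gamma=(nH-pI)/(n-p)$. Let $e$ be independent of $H$, with i.i.d. coordinates of finite variance. For Lipschitz functions $\eta_k$ applied coordinatewise, define*

$$u^0=-e,\qquad w^k=\Gamma u^k,\qquad u^{k+1}=\eta_k(w^k,e).$$

*Let $t_0=\rho Ee_1^2$ and $t_{k+1}=\rho E\eta_k(W_k,e_1)^2$, where $W_k\sim N(0,t_k)$ is independent of $e_1$. Suppose that $t_j>0$ and $E\{W_j\eta_j(W_j,e_1)\}=0$ for all $j<k$. Then $(w^k,e)$ converges to $(W_k,e_1)$, and $\|Hu^k\|^2/(n-p)\to t_k$ in probability.*

*Proof.* We construct vectors $v^1,\ldots,v^r$ with three properties.

(a) Each $v^s$ is a fixed Lipschitz function of $e,\Gamma v^1,\ldots,\Gamma v^{s-1}$, applied coordinatewise.

(b) The vectors $(e,\Gamma v^1,\ldots,\Gamma v^r)$ converge to $(e_1,Z_1,\ldots,Z_r)$, where the $Z_s$ are i.i.d. $N(0,\rho)$ and independent of $e_1$.

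(c) The limits $V_s$ of the $v^s$ are orthonormal and are orthogonal to all the $Z_{s'}$.

We show by induction that this can be done with $u^k=\sum c_sv^s+o_p(\sqrt n)$, for constants satisfying $\rho\sum c_s^2=t_k$. The lemma then follows, since $\|Hu\|^2=(p/n)\|u\|^2+(1-p/n)u^T\Gamma u$.

At the start, take $r=0$ and $\tilde u=-e$. At later stages take $\tilde u=\eta_k(\sum c_s\Gamma v^s,e)$, which is $u^{k+1}+o_p(\sqrt n)$ because $\|\Gamma\|$ is bounded. Its limit $U$ is orthogonal to every $Z_s$. Indeed, $Z_s$ is a multiple of $W_k=\sum c_{s'}Z_{s'}$ plus a centred variable independent of $(W_k,e_1)$.

Subtract $\sum E(UV_s)v^s$ from $\tilde u$. If the remainder has limit zero, the step is complete. Otherwise, rescale it so that its limit has second moment one, and call it $v^{r+1}$.

The span $\mathcal V$ of the $v^s$ and $\Gamma v^s$ with $s\le r$ is invariant under $H$. These vectors have a non-singular limiting Gram matrix, so the projection of $v^{r+1}$ on $\mathcal V$ is $o_p(\sqrt n)$. Given $e,\Gamma v^1,\ldots,\Gamma v^r$, rotational invariance shows that the restriction of $H$ to $\mathcal V^\perp$ is a uniform projection of rank $p-O(1)$.

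Such a projection sends a unit vector $v$ to $\theta v+\{\theta(1-\theta)\}^{1/2}v'$. Here $\theta$ is a beta variable tending to $\kappa$, and $v'$ is a uniform unit vector in $\mathcal V^\perp$ orthogonal to $v$. Hence $\Gamma v^{r+1}$ is an independent $N(0,\rho I)$ vector up to $o_p(\sqrt n)$. This extends (a)–(c) to $r+1$. □

*Proof of theorem 2.4:* Write $n$ for $n'$, which does not affect the limit of $p/n$. The hat matrix $H$ is a uniform projection. With $u^k=a^{(k)}-e$, the least squares step gives $r=e+\Gamma u^k$. In particular, $u^k$ is a function of $(H,e)$.

Given $H$, the restriction of $XX^T$ to the range of $H$ is Wishart with $n$ degrees of freedom. Since $b^{(k)}-\beta=-(X^TX)^{-1}X^Tu^k$, it follows that

$$\|b^{(k)}-\beta\|^2\overset{d}{=}\|Hu^k\|^2/\chi^2_{n-p+1},\tag{15}$$

with an independent denominator.

Let $f_t$ be the density of $F_t$, let $W\sim N(0,t)$ be independent of $e_1$, and put $R=e_1+W$. Define

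$$\psi=\frac{f'_{t+h^2}}{f_{t+h^2}+h},\qquad D=-E\psi'(R)=E\Big\{\psi(R)\frac{f_t'(R)}{f_t(R)}\Big\}.$$

If $D\ne0$, the function $\eta(w,e)=w+\psi(e+w)/D$ is Lipschitz. Stein's identity gives $E\{W\eta(W,e_1)\}=0$ and

$$\rho E\eta(W,e_1)^2=T_h(t):=\rho\{E\psi(R)^2/D^2-t\}.$$

Fix $h$. If $r$ converges to $R$, then $\hat f$ and its first two derivatives converge uniformly. Hence $\hat\psi\to\psi$ and $\hat\psi'\to\psi'$ uniformly, and $\hat D\to D$. By induction, the algorithm agrees with the recursion of lemma 5 up to $o_p(\sqrt n)$. So (15) gives $\|b^{(k)}-\beta\|^2\to t_k(h)$, where $t_0(h)=\rho Ee_1^2$ and $t_{k+1}(h)=T_h\{t_k(h)\}$. This holds as long as the successive values of $t$ and $D$ are positive.

Now let $h\to0$ and $t_h\to t>0$. The functions $\psi\sqrt{f_{t_h}}$ and $f'_{t_h}/\sqrt{f_{t_h}}$ converge pointwise to $f'_t/\sqrt{f_t}$. Because $f_{t_h}\le(1+h^2/t_h)^{1/2}f_{t_h+h^2}$, their squared $L^2$ norms are at most $\mathcal I(F_t)+o(1)$. They therefore converge in $L^2$. Thus $D\to\mathcal I(F_t)$ and

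$$T_h(t_h)\to T(t):=\rho\{1/\mathcal I(F_t)-t\}.$$

By (F1), the continuous map $T$ is non-decreasing and bounded by $\rho\operatorname{Var}(e_1)\le t_0$. Its fixed points are the roots of (3). The iterates $t_k$ of $T$ started at $t_0$ therefore decrease to $\bar t>0$.

For each fixed $k$, induction now shows that the positivity requirements hold for small $h$ and that $t_k(h)\to t_k$. Every fixed pair $(k,1/h)$ of positive integers eventually enters the list. Hence the list contains a candidate with $\|b-\beta\|^2\le\bar t+o_p(1)$. As $P^b=F_{\|b-\beta\|^2}$, lemma 3 gives both bounds. If (3) has one root, that root is the unique minimizer, and the last part of lemma 3 applies. □

*Proof of theorem 3.1:* For (i), a root exists by lemma 1. We show that $J_F$ is strictly increasing.

Suppose that $F$ is log-concave, and put $c=-(\log f_t)''$. Then $c\ge0$, because $f_t$ is log-concave. Also $c(r)=1/t-\operatorname{Var}(e\mid R=r)/t^2<1/t$. We have $Ec(R)=\mathcal I(F_t)$ and $\frac d{dt}\mathcal I(F_t)=-Ec(R)^2$ (Villani, 2000). Hence

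$$J_F'(t)=E[c(R)\{1-tc(R)\}]>0.$$

Suppose that $F$ is self-decomposable, and let $t<t'$. Put $V=Z+e/\sqrt{t'}$ with $Z$ standard normal. Then $J_F(t')$ is the Fisher information of $V$, and $J_F(t)$ is that of $V+U$ for some independent non-degenerate $U$.

The score of $V+U$ is the conditional expectation of the score $\psi_V(V)$. Equal information would therefore force $\psi_V(v)=\psi_{V+U}(v+u)$ for all $v$ and two distinct values of $u$. Then $\psi_V$ would be periodic, which is impossible for an integrable density. So $J_F(t)<J_F(t')$.

For (ii), (F1) gives $\bar t=T(\bar t)<\rho\sigma^2$. □
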